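# Trading Depth for Samples: the Query Complexity of Training Continuous-Depth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-adaptive training views a residual network as a discretized optimal control problem and refines the time mesh during the iterations. Aghili and Mula proposed such a method, argued that it saves work, and observed that sampling and discretization errors can be balanced. We determine how much any method can save. We consider $N$ samples, losses and dynamics with $r+1$ bounded state derivatives, and layers that are linear in a known bounded feature vector of the weights. The goal is to satisfy Pontryagin's maximum principle up to $\varepsilon$. We count evaluations of derivatives of order at most $r$, in the worst case over all dimensions, and treat other computation as free. For every $r\ge1$, every $N$ and small $\varepsilon$, the optimal count has order $N\varepsilon^{-1-2/r}$ for deterministic algorithms and $\varepsilon^{-3}\min\{1,N\varepsilon^2\}^{(2r-1)/(2r+1)}$ for randomized ones. The deterministic optimum is attained with evaluations on one fixed mesh. The randomized optimum is attained with a base mesh that becomes coarser as $N$ grows.

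## 1 Introduction

### 1.1 Context

A residual network can be read as a time discretization of a controlled differential equation. Training then becomes an optimal control problem, whose necessary conditions are given by Pontryagin's Maximum Principle (PMP). Li, Chen, Tai and E [17] built a training algorithm on these conditions. Aghili and Mula [1] introduced an adaptive version, A-MSA, in which the forward and backward equations are solved to tolerances that decrease along the iterations. The network thus starts shallow and becomes deep.

They note that their bounds may be suboptimal and ask for a sharper analysis. Two questions arise:

- How much work can be saved by the best choice of meshes, integrators and tolerances?
- How should the work be divided between visiting more samples and resolving more layers?

### 1.2 Contribution of the present work

We answer both questions up to constant factors, for the smooth problems and the query model of Section 2.

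1. **Lower bounds for all algorithms.** We construct problems on which a PMP residual of $\varepsilon$ requires $cN\varepsilon^{-1-2/r}$ queries without randomization, and $c\varepsilon^{-3}\min\{1,N\varepsilon^2\}^{(2r-1)/(2r+1)}$ queries with it. The bounds apply to A-MSA under any refinement rule (Corollary 7).

   The main obstacle is that bounded dynamics have bounded reachable sets, whereas the usual hard functions with $r\ge2$ need a domain whose radius diverges as $\varepsilon\to0$. Lemma 3 folds such a domain into a fixed ball without creating stationary points.

2. **Matching algorithms.**
   - The deterministic bound is attained on one uniform mesh with about $\varepsilon^{-1/r}$ cells. Shallow-to-deep refinement therefore cannot improve its order.
   - The randomized bound is attained by propagating all samples through about $(N\varepsilon^2)^{-1/(2r+1)}$ cells, and random subsets through finer meshes. Once $N\ge\varepsilon^{-2}$, no pass over all samples is needed, and the order of the cost depends on neither $N$ nor $r$.

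### 1.3 Scope, limitations and extensions

- The hard problems are synthetic, and their dimension grows with $N$ and $1/\varepsilon$. They do not exclude gains from adaptivity for a particular architecture or in fixed dimension.
- We count only queries. Maximizing a known Hamiltonian and integrating a known local model are free.
- Our meshes specify where the dynamics are evaluated. As in the analysis of [1], controls are measurable in time and may vary within a cell.
- The upper bounds use derivatives up to order $r$. We do not determine the cost when $r\ge2$ and only first derivatives are available.

### 1.4 Outline of the paper

Section 2 gives the setting, the main theorem and related works. Sections 3 and 4 prove the lower and upper bounds. Section 5 returns to A-MSA, and Section 6 concludes. Three technical lemmas are proved in the appendices.

## 2 Optimal control setting and main result

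### 2.1 The sampled problem

Fix an integer $r\ge1$ and a number $K>0$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $r$ and $K$. Vectors carry Hilbert norms and derivatives carry operator norms.

Let $\Theta$ be a compact subset of a Euclidean space and let $x_1,\dots,x_N\in\mathbb R^n$. A control is a measurable map $\theta:[0,1]\to\Theta$. Its states and cost are
$$
\dot u^i_t=f(u^i_t,\theta_t),\quad u^i_0=x_i,\qquad
\mathcal J(\theta)=\frac1N\sum_{i=1}^N\Phi_i(u^i_1)+\int_0^1R(\theta_t)\,dt,
$$
where $\Phi_i$ is the loss for the $i$-th label. The problem is *admissible* if the following hold.

- **(H1)** $R$ is continuous, $|R|\le K$, $\Phi_i\in C^{r+1}$, and $\|D^j\Phi_i\|\le K$ for $1\le j\le r+1$.
- **(H2)** $f(u,a)=B(u)\phi(a)$, where $\phi$ maps $\Theta$ continuously into the unit ball of a separable Hilbert space $\mathcal X$. The map $B:\mathbb R^n\to\mathcal L(\mathcal X,\mathbb R^n)$ is $C^{r+1}$, with $\|D^jB\|\le K$ for $0\le j\le r+1$.

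These conditions imply assumptions (A1)–(A2) of [1]. A smooth layer such as $\tanh(Au+b)$, with weights in a box, has the form (H2) after a cutoff in $u$ away from the trajectories. One takes for $\mathcal X$ a Sobolev space on the box, and for $\phi(a)$ a multiple of the representer of evaluation at $a$. In that case $K$ depends on the dimensions and on the size of the inputs.

### 2.2 The accuracy criterion

With $H(u,p,a)=p\cdot f(u,a)-R(a)$, the co-states solve $\dot p^i=-\nabla_uH(u^i,p^i,\theta)$ and $p^i_1=-\nabla\Phi_i(u^i_1)$. The mean Hamiltonian is
$$
\bar H^\theta(t,a)=\langle g^\theta_t,\phi(a)\rangle-R(a),\qquad g^\theta_t=\frac1N\sum_iB(u^i_t)^*p^i_t .
$$
We measure the violation of the PMP by
$$
\operatorname{Res}(\theta)=\int_0^1\Big(\max_{a\in\Theta}\bar H^\theta(t,a)-\bar H^\theta(t,\theta_t)\Big)dt .
$$

The convergence theorem of [1, Section 6] is stated for the global minimum, but that conclusion needs further hypotheses. Take $\dot u=\theta\in[-1,1]$, $u_0=0$, $\Phi=\cos$ and $R=0$. The exact iteration started at $\theta=0$ never moves, although this control maximizes the cost. We therefore use the PMP residual.

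### 2.3 The cost model

An algorithm knows $\Theta$, $\phi$, $R$ and the inputs $x_i$. A *query* $(i,u)$ returns the derivatives of orders $0,\dots,r$ of $B$ and $\Phi_i$ at $u$. It thus evaluates one layer at one state, for all values of the weights.

Let $\mathrm{comp}^{\rm det}(N,\varepsilon)$ be the least query budget with which a deterministic algorithm returns a control with $\operatorname{Res}\le\varepsilon$ on every admissible problem with $N$ samples, in any dimension. Define $\mathrm{comp}^{\rm ran}(N,\varepsilon)$ likewise for randomized algorithms that succeed with probability at least $1/2$.

**Theorem 1.** *There is $\varepsilon_*>0$, depending only on $r$ and $K$, such that for all $N\ge1$ and $0<\varepsilon\le\varepsilon_*$,*
$$
\mathrm{comp}^{\rm det}(N,\varepsilon)\asymp N\varepsilon^{-1-2/r},\qquad
\mathrm{comp}^{\rm ran}(N,\varepsilon)\asymp\varepsilon^{-3}\min\{1,N\varepsilon^2\}^{\frac{2r-1}{2r+1}} .
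$$
*The lower bounds hold already when $\Theta$ is a ball, $f$ is affine in the control, $R=0$ and the loss is linear. They remain valid if queries return derivatives of all orders.*

### 2.4 Related works

Recent depth-adaptive methods insert layers according to a posteriori error estimates [13, 16]. We know of no published lower bound on the total work of such methods. The complexity of a single initial value problem is known, both deterministically [15] and with randomization [11, 12]. From that literature we take the idea of correcting a local polynomial model by sampling its defect.

Without dynamics, finding a stationary point costs $\varepsilon^{-1-1/r}$ queries [6]. For an average of $N$ functions, the deterministic order is $N\varepsilon^{-1-1/r}$ [8]. The randomized order is $N+N^{1-1/(2r)}\varepsilon^{-1-1/r}$, as shown by Peng, Tang and Jia [18] for $r=1$ and by Wu et al. [20] for higher orders. These are the closest results to ours. Theorem 1 exceeds them by the factor $\varepsilon^{-1/r}$ in the deterministic case, and by $(N\varepsilon^2)^{-(2r-1)/(2r(2r+1))}$ in the randomized case with $N\le\varepsilon^{-2}$. Lower bounds on constrained domains, for first-order oracles, appear in [5, 21].

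Several ingredients of our proofs have earlier sources. Chains of hidden directions come from [6], and smooth gates from [3]. The deterministic adversary follows [8, 19]. Spreading each direction over many components is the principle of [18, 20]. The return flow along the wall of a tube, used in Lemma 3, is inspired by [14]. Our algorithms combine updates on short time intervals [7], multilevel Monte Carlo [10], and recursive variance reduction [9] in a tree form [4].

## 3 Lower bounds

For $s<s'$, let $\chi_{s,s'}$ be a fixed smooth function that equals $1$ on $(-\infty,s]$, equals $0$ on $[s',\infty)$, and has negative derivative in between. It is nonnegative with bounded second derivative, so
$$
|\chi_{s,s'}'|\le C\sqrt{\chi_{s,s'}}. \tag{1}
$$

### 3.1 A chain of hidden directions

Let $v_1,\dots,v_M$ be unit vectors in $\mathbb R^{n_0}$, and put $\pi(z)=z/\sqrt{1+|z|^2}$. For $\zeta\in(\mathbb R^{n_0})^M$ define
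$$
a_m=v_m\cdot\pi(\zeta_m),\qquad q_m=\chi_{1/3,1/2}(a_m),\qquad \Gamma_m=q_m\,\chi_{0,1}(q_1+\dots+q_{m-1}).
$$
The gates $\Gamma_m$ select the first blocks that are not yet aligned with their hidden directions. For $b=(b_1,\dots,b_M)$ with $|b_m|\le1$, set
$$
P_b(\zeta)=\sum_m\Gamma_m\,b_m\cdot\pi(\zeta_m),\qquad Q(\zeta)=\sum_m\chi_{1/4,3/4}(a_m).
$$
Note that $P_b$ is linear in $b$.

**Lemma 2.** *The following hold with constants independent of $M$ and $n_0$.*

1. *$\|D^jP_b\|\le C$ for $0\le j\le r+1$. Also $|Q|\le M$, $|\nabla Q|\le C\sqrt M$, and $\|D^jQ\|\le C$ for $2\le j\le r+1$.*
2. *There is a constant $A$ such that $|\zeta+\nabla(AQ-P_v)(\zeta)|\ge c$ whenever $a_M\le1/2$.*
3. *On the open set where $a_k<1/4$ for all $k\ge m$, the functions $Q$ and $P_b$ are given by formulas involving only $v_1,\dots,v_{m-1}$ and $b_1,\dots,b_m$.*

The proof is in Appendix A.

### 3.2 Folding a large domain into a ball

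For a function $W$ and a point with $|y|\le3$, write
$$
\operatorname{gap}_W(y)=\max_{|y'|\le3}\nabla W(y)\cdot(y-y').
$$

**Lemma 3.** *There is a constant $\alpha\in(0,1]$ with the following property. For all $n_1\ge1$ and $\Lambda\ge1$, there are a dimension $n_2$, smooth functions $S,\omega$ on $\mathbb R^{n_2}$, and a smooth map $X$ from a neighbourhood of $\operatorname{supp}\omega$ to $\mathbb R^{n_1}$, such that:*

1. *The derivatives of $S$ and $\omega$ of orders $0,\dots,r+1$, and those of $X$ of orders $1,\dots,r+1$, are bounded by $C$.*
2. *Let $G:\mathbb R^{n_1}\to\mathbb R$ be smooth, with $|G|\le\alpha$ and $|\nabla G|\le\alpha/(4\Lambda)$. Put*
$$
F(x)=\frac{\alpha|x|^2}{2\Lambda^2}+G(x),\qquad W=S+\omega\,(G\circ X).
$$
*For every $|y|\le3$, either $\operatorname{gap}_W(y)\ge c\Lambda^{-2}$, or else $y\in\operatorname{supp}\omega$ and $\operatorname{gap}_W(y)\ge c|\nabla F(X(y))|$.*

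The proof is in Appendix B. Since $S$, $\omega$ and $X$ do not depend on $G$, they reveal nothing about the hidden directions.

### 3.3 The hard learning problems

Let $L\ge1$ be an integer and $h=1/L$. We use $I=NL$ *cells* $(i,j)$, with $1\le i\le N$ and $0\le j<L$. Each cell carries vectors $b^{ij}_1,\dots,b^{ij}_M$ of norm at most one. They will be chosen so that, for some $\sigma\in(0,1]$,
$$
\frac1I\sum_{i,j}b^{ij}_m=\sigma v_m\qquad(1\le m\le M). \tag{2}
$$
For a small constant $\gamma\le\alpha$, set
$$
\eta=\gamma\sigma h^r,\qquad \Lambda^2=\frac{\alpha h}{\eta}\ge1,\qquad M=\Big\lfloor\frac{\gamma}{\eta h}\Big\rfloor\ge1,\qquad G(x)=\eta h\,(AQ-P_v)(x/h).
$$
Lemma 2 gives $|G|\le C\gamma$ and $|\nabla G|\le C\eta\sqrt M\le C\sqrt{\gamma\alpha}/\Lambda$. We fix $\gamma$ so small that Lemma 3 applies, with $n_1=Mn_0$.

With $\zeta=x/h$ we have $\nabla F(x)=\eta\,(\zeta+\nabla(AQ-P_v)(\zeta))$. Also $\Lambda^{-2}\ge\eta$. The two lemmas therefore give
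$$
\operatorname{gap}_W(y)\ge c\eta\quad\text{unless }y\in\operatorname{supp}\omega\text{ and }a_M(X(y)/h)>1/2. \tag{3}
$$
By (2), $W=W_0-I^{-1}\sum_{i,j}W_{ij}$, where
$$
W_0=S+A\eta h\,\omega\,Q(X/h),\qquad W_{ij}=\gamma h^{r+1}\omega\,P_{b^{ij}}(X/h).
$$
The first parts of the two lemmas, the chain rule and $\eta\le h^r$ yield
$$
\|D^kW_0\|\le C,\qquad\|D^kW_{ij}\|\le Ch^{r+1-k}\qquad(0\le k\le r+1). \tag{4}
$$

Let $\psi\ge0$ be smooth, with compact support in $(0,1)$ and integral one. Define
$$
\ell(s,y)=\sum_i\psi(s-2i-1)W_0(y)-\sum_{i,j}\psi\big(L(s-2i-1)-j\big)W_{ij}(y).
$$
The state is $u=(s,y,z)\in\mathbb R\times\mathbb R^{n_2}\times\mathbb R$, and the dynamics are
$$
\dot s=2,\qquad\dot y=2\sum_i\psi(s-2i)\,\theta,\qquad\dot z=2\ell(s,y),\qquad|\theta|\le3.
$$
Take $x_i=(2i,0,0)$, $\Phi_i(u)=z$, $R=0$ and $\phi(a)=(1,a)/4$.

The bumps have disjoint supports in $s$. Hence a query involves at most one $W_{ij}$, and (4) bounds the derivatives of $B$ up to order $r+1$ by a constant. To make this constant at most $K$, multiply the coordinates $s$, $y$, $z$ by successively smaller constants, and take $K$ times the new last coordinate as the loss. This multiplies the residual by a fixed constant, so we keep the original coordinates below.

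At time $1/2$, every sample has reached $y(\theta)=\int_0^{1/2}2\psi(2t)\theta_t\,dt$, and $y$ is constant afterwards. Thus $\mathcal J(\theta)=W(y(\theta))$. On $[0,1/2]$ the mean co-state of $y$ is $-\nabla W(y(\theta))$. The part of $\bar H^\theta(t,a)$ that depends on $a$ is therefore $-2\psi(2t)\nabla W(y(\theta))\cdot a$, and
$$
\operatorname{Res}(\theta)=\operatorname{gap}_W(y(\theta)). \tag{5}
$$

### 3.4 Counting queries

**Proposition 4.** *Let $I=NL\ge64$. Take $\sigma=\lceil I/2\rceil/I$ for deterministic algorithms and $\sigma=I^{-1/2}$ for randomized ones. For any algorithm making fewer than $M\lfloor I/64\rfloor$ queries, one of the problems above forces its output to satisfy $\operatorname{Res}\ge c_0\eta$, where $c_0$ is a constant. In the randomized case this holds with probability at least $3/4$.*

*Proof.* Let $n_0$ be a large multiple of $I$. Split the coordinates of $\mathbb R^{n_0}$ into $I$ equal groups, one for each cell. Draw the $v_m$ independently and uniformly from $\{\pm n_0^{-1/2}\}^{n_0}$.

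Append a query at $(0,y(\theta),0)$, where $\theta$ is the output. Pad the run so that it consists of $M$ stages of $\lfloor I/64\rfloor$ queries. In a *modified run*, every query in stage $m$ is answered using the formulas of Lemma 2(3) for the index $m$. Call such a query *bad* if $y\in\operatorname{supp}\omega$ and $a_k(X(y)/h)\ge1/4$ for some $k\ge m$. If the modified run has no bad query, all its answers are correct, and it coincides with the true run.

*Randomized algorithms.* Let $b^{ij}_m$ equal $\sqrt I\,v_m$ on the coordinates of group $(i,j)$, and zero elsewhere. These are unit vectors satisfying (2). An answer in stage $m$ depends only on $v_1,\dots,v_{m-1}$ and on one group of coordinates of $v_m$.

Fix a query in stage $m$ and an index $k\ge m$. Condition on the algorithm's random seed, on $v_1,\dots,v_{m-1}$, and on the groups of $v_m$ exposed so far. The query point is then fixed. Since $|\pi|\le1$, the exposed coordinates contribute at most $(1/64)^{1/2}=1/8$ to $a_k$. The other coordinates have independent uniform signs. By Hoeffding's inequality, they contribute $1/8$ or more with probability at most $e^{-n_0/128}$.

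A bad query therefore occurs with probability at most $M^2Ie^{-n_0/128}$. Neither $M$ nor $I$ depends on $n_0$, so we can make this at most $1/4$. If no query is bad, (3) and (5) apply to the output. Averaging over the $v_m$ gives a fixed problem as claimed.

*Deterministic algorithms.* During stage $m$, answer as if $b^{ij}_m=0$. At the end of the stage, choose $\lceil I/2\rceil$ cells that were not queried in it. Set $b^{ij}_m=v_m$ on these cells and $b^{ij}_m=0$ on the others. This satisfies (2) and agrees with the values used in the answers.

The queries of stage $m$ depend only on $v_1,\dots,v_{m-1}$. By the same estimate, some choice of the $v_m$ produces no bad query. That choice defines the required problem. ∎

*Proof of the lower bounds in Theorem 1.* Proposition 4 forces at least $cNL^2/\eta$ queries whenever $c_0\eta>\varepsilon$.

In the deterministic case, take the largest $L$ with $c_0\eta\ge2\varepsilon$. Then $\eta\asymp\varepsilon$ and $L\asymp\varepsilon^{-1/r}$, which gives $cN\varepsilon^{-1-2/r}$ queries.

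In the randomized case, $\eta=\gamma N^{-1/2}L^{-r-1/2}$. Suppose first that $N\le N_*:=\lfloor(c_0\gamma/(2\varepsilon))^2\rfloor$. The same rule then gives $L\ge1$, $\eta\asymp\varepsilon$ and $L\asymp(N\varepsilon^2)^{-1/(2r+1)}$. Hence
$$
NL^2/\eta\asymp\varepsilon^{-3}(N\varepsilon^2)^{\frac{2r-1}{2r+1}}.
$$
In both cases $\eta\ge cI^{-r-1/2}$, so $I\ge64$ when $\varepsilon$ is small.

If $N>N_*$, use the problems with $N_*$ samples and repeat each sample $\lfloor N/N_*\rfloor$ times. Start the remaining samples at $(-3,0,0)$, where the control has no effect on them. This multiplies the residual by a factor greater than $1/2$, so $c\varepsilon^{-3}$ queries are still needed. ∎

## 4 Matching algorithms

For two controls, let $\operatorname{dist}(\theta,\varphi)$ be the measure of the set $\{t:\theta_t\ne\varphi_t\}$.

### 4.1 Successive approximations on short intervals

We start from a standard estimate.

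**Lemma 5.** *If $d=\operatorname{dist}(\theta,\varphi)$, then*
$$
\mathcal J(\varphi)-\mathcal J(\theta)\le-\int_0^1\big(\bar H^\theta(t,\varphi_t)-\bar H^\theta(t,\theta_t)\big)dt+Cd^2 .
$$

*Proof.* Fix a sample, let $(u,p)$ belong to $\theta$, and put $e=u^\varphi-u$. Grönwall's inequality gives $|p|\le C$ and $|e|\le Cd$. The terminal loss changes by $-p_1\cdot e_1+O(d^2)$, while
$$
\frac{d}{dt}(p\cdot e)=p\cdot\big(f(u,\varphi)-f(u,\theta)\big)+O\big(d^2+d\,\mathbf 1_{\theta_t\ne\varphi_t}\big).
$$
Integrate, add the regularizer and average over the samples. ∎

Call a number *dyadic* if it belongs to $\{1,\frac12,\frac14,\dots\}$. Fix a dyadic $\tau$ and split $[0,1]$ into intervals of length $\tau$. Starting from any $\theta^0$, perform the following steps for $0\le k<\tau^{-2}$.

1. Compute an estimate $\mathsf g^k$ of $g^{\theta^k}$.
2. Choose a measurable maximizer $a_t$ of $\langle\mathsf g^k_t,\phi(a)\rangle-R(a)$.
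3. Obtain $\theta^{k+1}$ by replacing $\theta^k_t$ with $a_t$ on one of the intervals.

The true Hamiltonian at $a_t$ is within $2|\mathsf g^k_t-g^{\theta^k}_t|$ of its maximum.

In the deterministic version we will ensure that
$$
\|\mathsf g^k-g^{\theta^k}\|_{L^\infty}\le C\tau, \tag{6}
$$
and we update the interval with the largest estimated gain. Lemma 5 then gives
$$
\mathcal J(\theta^{k+1})-\mathcal J(\theta^k)\le-\tau\operatorname{Res}(\theta^k)+C\tau^2. \tag{7}
$$
In the randomized version we will ensure that
$$
\mathbb E\|\mathsf g^k-g^{\theta^k}\|_{L^2}\le C\tau, \tag{8}
$$
and we update a uniformly random interval. Then (7) holds in expectation.

By (H1)–(H2), the values of $\mathcal J$ lie in an interval of length $C$. Summing (7) shows that the average residual of the iterates, or its expectation, is at most $C\tau$. The deterministic version returns the iterate with the smallest estimated residual. The randomized version returns a uniformly random iterate, to which we apply Markov's inequality. Both succeed for a suitable $\tau\asymp\varepsilon$.

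It remains to achieve (6) and (8) within the stated budgets.

### 4.2 Local models of the propagations

The next lemma concerns a single sample, for which we write $g^\theta_t=B(u_t)^*p_t$. Norms are those of $L^\infty([0,1];\mathcal X)$.

**Lemma 6.** *Let $h$ be dyadic and let $\vartheta$ be a control, called the anchor. With $1/h+1$ queries one can deterministically build a model that defines functions $\hat g^\theta$ and $Z^\theta$ for all $\theta$ within distance $h$ of $\vartheta$. Put $\tilde g^\theta=\hat g^\theta+Z^\theta$. For two such controls with $\operatorname{dist}(\theta,\varphi)\le d$:*

1. *$\hat g^\theta$ requires no further query, and $\|\hat g^\theta-g^\theta\|\le Ch^r$.*
2. *$\|\tilde g^\theta-g^\theta\|\le Ch^{2r}$ and $\|\tilde g^\theta-\tilde g^\varphi\|\le Cd$.*
3. *$Z^\theta$ and $Z^\theta-Z^\varphi$ have unbiased estimators that use $O(1)$ further queries and have norm at most $Ch^r$ and $Ch^{r-1}d$, respectively.*

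The proof is in Appendix C.

For dyadic $d\ge\tau$, let $[k]_d$ be the largest multiple of $d/\tau$ not exceeding $k$. At step $k$, the models of mesh $h$ use the anchor $\theta^{[k]_h}$, which is within distance $h$ of $\theta^k$. There are $1/(\tau h)$ such anchors in the whole run. Keeping the models of all samples up to date therefore costs
$$
O(N\tau^{-1}h^{-2}) \tag{9}
$$
queries.

*Proof of the deterministic upper bound.* Take a dyadic $h\asymp\tau^{1/r}$ with $h\ge\tau$. Let $\mathsf g^k$ be the mean over the samples of $\hat g^{\theta^k}$. Lemma 6(1) gives (6), and the cost (9) is $O(N\varepsilon^{-1-2/r})$. ∎

### 4.3 Balancing samples and layers

*Proof of the randomized upper bound.* Suppose first that $N\tau^2\le1$. Choose a dyadic $h_0\in[\tau,1]$ with
$$
h_0\asymp(N\tau^2)^{1/(2r+1)},
$$
and maintain the models of mesh $h_0$ for all samples. Finer models are built only for the samples that are drawn.

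*Decomposition.* Let $\hat g_h$, $\tilde g_h$ and $Z_h$ be the means over all samples of the functions in Lemma 6. Set $Y_{h_0}=Z_{h_0}$, and $Y_h=\tilde g_h-\tilde g_{2h}$ for dyadic $h$ with $\tau\le h<h_0$. By Lemma 6(2),
$$
g^{\theta^k}=\hat g_{h_0}(\theta^k)+\sum_{\tau\le h\le h_0}Y_h(\theta^k)+O(\tau^{2r}).
$$
The first term is known exactly. We telescope each of the others along the iterates:
$$
Y_h(\theta^k)=Y_h(\theta^{[k]_h})+\sum_{\tau\le d<h}\Big(Y_h(\theta^{[k]_d})-Y_h(\theta^{[k]_{2d}})\Big),
$$
where $d$ is dyadic. Label the first term $(h,h)$ and the other terms $(h,d)$.

The two controls in a difference $(h,d)$ are within distance $d$. Every term $(h,d)$, including its anchors, depends on $k$ only through $[k]_d$. We estimate it once for each value of $[k]_d$ and reuse the estimate. It is therefore estimated $1/(\tau d)$ times in all.

*Estimators.* We work in the Hilbert space $L^2([0,1];\mathcal X)$. For $h=h_0$, draw a uniform sample and apply Lemma 6(3) to its stored model. This gives an unbiased estimator with cost $O(1)$ and second moment at most $Ch^{2r-2}d^2$.

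For $h<h_0$, draw a uniform sample and build its models of meshes $h$ and $2h$. Compute the $\hat g$ parts exactly. Estimate each $Z$ part by averaging $1/h$ independent copies of the estimator of Lemma 6(3). The result is unbiased and costs $O(1/h)$ queries. Given the sample, its mean has norm at most $C\min\{h^{2r},d\}$ by Lemma 6(2), and its variance is at most $Ch^{2r-1}d^2$.

In both cases, the product of the cost and the bound on the second moment is at most $d\,\kappa_{h,d}$, where
$$
\kappa_{h,d}=Ch^{2r-1}\Big(\frac dh+\min\Big\{\frac{h^{2r}}d,\frac d{h^{2r}}\Big\}\Big).
$$
Summing geometric series, first over $d\le h$ and then over $h\le h_0$, gives
$$
\Sigma:=\sum_{h,d}\kappa_{h,d}^{1/3}\le Ch_0^{(2r-1)/3}.
$$

*Allocation of the error.* Suppose that an unbiased estimator has second moment at most $\mu^2$. Then its mean can be estimated with root mean square error $e$ from at most $2\mu^2/e^2$ copies. Indeed, return zero if $e\ge\mu$, and average $\lceil\mu^2/e^2\rceil$ copies otherwise.

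Apply this to the term $(h,d)$ with $e_{h,d}=\tau\kappa_{h,d}^{1/3}/\Sigma$, using fresh randomness for each estimate. Each error bound holds conditionally on the past, and hence unconditionally. Since $\sum e_{h,d}=\tau$, the triangle inequality gives (8). The number of queries used by these estimates is at most
$$
\sum_{h,d}\frac1{\tau d}\cdot\frac{2d\,\kappa_{h,d}}{e_{h,d}^2}=\frac{2\Sigma^3}{\tau^3}\le Ch_0^{2r-1}\tau^{-3}.
$$
By the choice of $h_0$, both this quantity and (9) are $O\big(\tau^{-3}(N\tau^2)^{(2r-1)/(2r+1)}\big)$.

If $N\tau^2>1$, take $h_0=1$ and maintain no models. Drop the term $\hat g_{h_0}$ and set $Y_1=\tilde g_1$. Estimate this level as we did the finer ones, building a model for each sample drawn. Its values are bounded by $C$ and its increments by $Cd$, so the bound $\kappa_{1,d}$ still applies. The total cost is $O(\tau^{-3})$. ∎

## 5 Consequences for A-MSA

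Write $V(w,a)=(f(u,a),-\nabla_uH(u,p,a))$ for $w=(u,p)$. In this section, $\|\cdot\|$ is the root mean square over time and samples.

At iteration $k$, A-MSA computes paths $w^i$ that satisfy the boundary conditions and solve the state and co-state equations up to $L^2$ defects $\varepsilon_k$. Its progress is measured by
$$
\lambda_k=\|V(w,\theta^{k+1})-V(w,\theta^k)\|.
$$
Let $\Delta(\varphi)=\frac1N\sum_i\int_0^1\big(H(w^i,\varphi)-H(w^i,\theta^k)\big)dt$. The condition on the maximization step in [1, Section 6] implies that $\theta^{k+1}$ maximizes
$$
\Delta(\varphi)-\frac\rho2\|\dot w-V(w,\varphi)\|^2
$$
up to an additive error $\delta\lambda_k^2$. Here $\rho,\delta>0$ are parameters of the method.

**Corollary 7.** *Consider an implementation of A-MSA, with any meshes, integrators and tolerances, that returns an iterate $\theta^k$ with $\lambda_k+\varepsilon_k\le\varepsilon$ on every admissible problem (with probability at least $1/2$ if it is randomized). For small $\varepsilon$, its query budget obeys the corresponding lower bound of Theorem 1, with constants that also depend on $\rho$ and $\delta$.*

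*Proof.* On the hard problems, $\Theta$ is convex, $R=0$, and $\Delta$ and $V$ are affine in the control. For any $\varphi$, compare $\theta^{k+1}$ with $(1-\varepsilon)\theta^{k+1}+\varepsilon\varphi$. The penalty of the latter is at most $C\rho\varepsilon^2$. Hence
$$
\Delta(\varphi)\le\Delta(\theta^{k+1})+(\delta+C\rho)\varepsilon\le C\lambda_k+(\delta+C\rho)\varepsilon .
$$
By Grönwall's inequality, the computed paths are uniformly within $C\varepsilon_k$ of the exact ones. Thus $\operatorname{Res}(\theta^k)\le C(1+\rho+\delta)\varepsilon$, and Theorem 1 applies. ∎

Two comparisons with [1] follow.

- The analysis in [1] allows about $\varepsilon^{-2}$ iterations before $\lambda_k\le\varepsilon$, and asks for tolerances of order $\lambda_k^2$. With a scheme of order $r$, this amounts to a budget of order $N\varepsilon^{-2-2/r}$. The best deterministic method for the PMP residual improves on that budget by exactly one power of $\varepsilon$.
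- The sampling error in [1, Section 7] is of order $N^{-1/2}$, and balancing it against $\varepsilon$ gives $N\asymp\varepsilon^{-2}$. This is where the randomized complexity stops growing with $N$. Its value there is $\varepsilon^{-3}$, the order known for stochastic optimization without dynamics [2]. Deterministic methods still need $\varepsilon^{-3-2/r}$ queries.

## 6 Conclusion

Under (H1)–(H2), we have determined the dimension-free query complexity of approximately solving the sampled PMP, for every smoothness order and sample size. Refining the mesh along the iterations does not improve the deterministic worst-case order. With randomization, the optimal order is reached by assigning different depths to different samples, in proportions that stay fixed throughout training. It remains open whether the lower bounds persist for standard architectures, and whether the upper bounds can be matched in arithmetic operations.

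## Appendix A. Proof of Lemma 2

**Part 1.** The derivatives of $\pi$ are bounded independently of the dimension. By polarization, it suffices to bound derivatives along a line $\zeta+t\xi$ with $|\xi|=1$. Along this line $|q_m^{(j)}|\le C|\xi_m|^j$ for $j\ge1$, and (1) gives $|q_m'|\le C\sqrt{q_m}\,|\xi_m|$.

Let $m^*$ be the last index with $q_1+\dots+q_{m^*-1}\le1$ at $\zeta$. The gates with $m>m^*$ vanish near $\zeta$, and $\sum_{m\le m^*}q_m\le2$. Using Cauchy–Schwarz for $j=1$, we obtain
$$
\sum_{m\le m^*}|q_m^{(j)}|\le C\qquad(0\le j\le r+1).
$$
In particular, for $m\le m^*$, the factor $\chi_{0,1}(q_1+\dots+q_{m-1})\,b_m\cdot\pi(\zeta_m)$ has bounded derivatives. Leibniz's rule now bounds the derivatives of $P_b$. For $j\ge1$, the $j$-th derivative of $Q$ along the line is at most $C\sum_m|\xi_m|^j$, which gives the remaining bounds.

**Part 2.** Regard $P_v=\sum_k\Gamma_ka_k$ and $Q$ as functions of $(a_1,\dots,a_M)$. Since $\sum_{k\le m^*}q_k\le2$, we have $|\partial P_v/\partial a_m|\le C_0$ for a constant $C_0$. Choose $A$ so that $A|\chi_{1/4,3/4}'|\ge C_0+1$ on $[1/3,1/2]$. Put $\kappa_m=-\partial(AQ-P_v)/\partial a_m$, so that $|\kappa_m|\le C$.

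If some $a_m$ lies in $[1/3,1/2]$, then $\kappa_m\ge1$. Otherwise every $q_k$ is locally equal to $0$ or $1$. In that case let $m$ be the first index with $a_m<1/3$, which exists because $a_M\le1/2$. Locally $P_v=a_m$, so again $\kappa_m\ge1$.

In both cases, one block of $\zeta+\nabla(AQ-P_v)$ has the form
$$
z-\kappa\,\frac{v-a\,\pi(z)}{\sqrt{1+|z|^2}},\qquad|v|=1,\quad a=v\cdot\pi(z)\le\tfrac12,\quad1\le\kappa\le C.
$$
This vector can vanish only if $z=sv$ with $s(1+s^2)^{3/2}=\kappa$. But $a\le1/2$ forces $s\le1/\sqrt3$, and then $s(1+s^2)^{3/2}\le8/9$. So the vector never vanishes. Its norm tends to infinity with $|z|$, and it can be computed in a plane containing $z$ and $v$. Compactness in that plane gives a lower bound independent of $n_0$.

**Part 3.** On this set, $q_k=\chi_{1/4,3/4}(a_k)=1$ for $k\ge m$. Hence $\Gamma_k=0$ for $k>m$, and $\Gamma_m=\chi_{0,1}(q_1+\dots+q_{m-1})$. Substituting these values gives the formulas. ∎

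## Appendix B. Proof of Lemma 3

We embed a large ball in a unit sphere and place $F$ at the bottom of a valley around its image. Outside the valley and along its walls, descent leads back to the image of the origin.

**The embedding.** For an integer $k$, let
$$
\iota(x)=\left(\frac{(1,x/\sqrt k)}{\sqrt{1+|x|^2/k}}\right)^{\otimes k}\in\mathbb R^{n_2},\qquad n_2=(n_1+1)^k.
$$
Then $|\iota(x)|=1$, and $\iota(0)\cdot\iota(x)$ is a decreasing function of $|x|$. As $k\to\infty$, the kernel $\iota(x)\cdot\iota(x')$ converges to $e^{-|x-x'|^2/2}$, locally uniformly with all derivatives. Inner products of derivatives of $\iota$ are derivatives of this kernel. We can therefore fix $k$ so large that, on $\Omega=\{|x|\le4\Lambda\}$,
$$
\|D^j\iota\|\le C\quad(j\le r+2),\qquad\|D\iota^*D\iota-\mathrm{Id}\|\le\tfrac18,\qquad|\iota(x)-\iota(x')|\ge\tfrac12\min\{1,|x-x'|\}.
$$
For the last inequality near the diagonal, use the $C^2$ convergence of the squared distances, which vanish there together with their gradients.

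**The projection.** Fix $\delta\le1/100$ with $63\delta\|D^2\iota\|\le1/8$ on $\Omega$. Let $\mathcal U$ be the set of $y$ such that $|y-\iota(x_0)|<7\delta$ for some $|x_0|\le3\Lambda$.

For such $y$, every minimizer of $\frac12|y-\iota(x)|^2$ over $\Omega$ lies in the ball $|x-x_0|<28\delta$. On that ball $|y-\iota(x)|\le63\delta$, so the Hessian
$$
\mathsf H=D\iota^*D\iota-(y-\iota)\cdot D^2\iota
$$
is within $1/4$ of the identity. The minimizer $X(y)$ is thus unique and interior. By the implicit function theorem it is smooth, with $DX=\mathsf H^{-1}D\iota^*$. Differentiating this identity bounds its derivatives of orders $1,\dots,r+1$.

Write $x=X(y)$ and $s=|y-\iota(x)|/\delta$. We use two kinds of directions.

- For $s>0$, the unit normal $\nu=(y-\iota(x))/(\delta s)$ satisfies $DX\,\nu=0$ and $\nabla s=\nu/\delta$.
- A tangent vector $\hat\xi=D\iota(x)\xi$ is orthogonal to $y-\iota(x)$ and to $\iota(x)$, and hence to $y$. It satisfies $|\hat\xi|\le2|\xi|$ and $|DX\,\hat\xi-\xi|\le|\xi|/6$.

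**The function.** Put
$$
V(y)=\tfrac12|y-\iota(0)|^2\chi_{3,4}(|y|),\qquad F_0(x)=\frac{\alpha|x|^2}{2\Lambda^2},\qquad\beta=\chi_{1,2}(|x|/\Lambda).
$$
With a large constant $A'$, define $W=V+\beta Y$ on $\mathcal U$, where
$$
Y=-A'\chi_{1,4}(s)+\chi_{5,6}(s)\big(F_0(x)-3\alpha\big)+\chi_{2,3}(s)\big(G(x)-V(y)\big).
$$
Set $W=V$ outside $\mathcal U$. The product $\beta Y$ has compact support in $\mathcal U$, and the cutoffs are constant for $s\le1$. Hence $W$ is smooth. It has the form $S+\omega\,(G\circ X)$ with $\omega=\beta\chi_{2,3}(s)$, and Part 1 follows.

**A tangential estimate.** On the support of $\beta$ we have $F_0\le2\alpha$, and therefore $Y\le0$. Suppose that $s\le5$ and $x\ne0$, and take $\xi=x/|x|$. Then $\nabla\beta\cdot\hat\xi\le0$ and $\nabla V\cdot\hat\xi=-\iota(0)\cdot\hat\xi\ge0$. Discarding the two corresponding nonnegative terms gives
$$
\nabla W\cdot\hat\xi\ \ge\ \beta\Big(\frac{5\alpha|x|}{6\Lambda^2}-\chi_{2,3}(s)\frac{7\alpha}{24\Lambda}\Big). \tag{10}
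$$

**Proof of Part 2.** If $2<|y|\le3$, then $y\notin\mathcal U$, and the choice $y'=\iota(0)$ gives $\operatorname{gap}_W(y)\ge1$. If $|y|\le2$, then $\operatorname{gap}_W(y)\ge|\nabla W(y)|$. We bound this gradient in five cases.

1. *$y\notin\mathcal U$, or $s\ge5$.* Here $|\nabla V|\ge5\delta$, while $|\nabla(W-V)|\le C\alpha$. We choose $\alpha$ so that $C\alpha\le\delta$.
2. *$s\le5$ and $|x|\ge\Lambda$.* Here $|\nabla V|\ge1/2-5\delta$, and (1) gives $|\nabla(\beta Y)|\le C\sqrt\beta$. If $C\sqrt\beta\le1/4$, then $|\nabla W|\ge1/5$. Otherwise $\beta\ge c$, and (10) gives $|\nabla W|\ge c/\Lambda$.

In the remaining cases $|x|<\Lambda$, so $\beta=1$ near $y$.

3. *$3\le s\le5$.* If $|x|\ge\delta$, then (10) gives $|\nabla W|\ge c\Lambda^{-2}$. If $|x|<\delta$, then
$$
\nabla W\cdot\nu\ge\nabla V\cdot\nu\ge\delta s-|\iota(x)-\iota(0)|\ge\delta .
$$
4. *$2\le s\le3$.* Here $\nabla W\cdot\nu\ge A'|\chi_{1,4}'(s)|/\delta-C$, with $C$ independent of $A'$. We choose $A'$ so that this is at least one.
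5. *$s<2$.* Here $\omega=1$ and $W=F(x)-A'\chi_{1,4}(s)-3\alpha$. Testing with the tangent vector for $\xi=\nabla F(x)$ gives $|\nabla W|\ge c|\nabla F(x)|$.

Cases 1–4 give the first alternative of the lemma, and case 5 gives the second. ∎

## Appendix C. Proof of Lemma 6

**The model.** Let $x$ be the input of the sample, and set $U_0=x$ and $L=1/h$. For $t\in[jh,(j+1)h)$, let $\hat B(t,\cdot)$ be the Taylor polynomial of degree $r$ of $B$ at $U_j$, multiplied by $\chi_{1,2}(|u-U_j|)$. Obtain $U_{j+1}$ by solving $\dot u=\hat B(t,u)\phi(\vartheta_t)$ across this cell, starting from $U_j$. Define $\hat\Phi$ in the same way from $\Phi-\Phi(U_L)$ at $U_L$. This takes $L+1$ queries.

The model has bounded state derivatives of every fixed order. Taylor's theorem gives
$$
\|D^k(B-\hat B)(t,u)\|\le C|u-U_j|^{r+1-k}\qquad(k=0,1,2). \tag{11}
$$
The same bound holds for $\Phi-\hat\Phi$ around $U_L$, with $k=1,2$.

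For a control $\theta$, write $\phi_t=\phi(\theta_t)$. Differentiating $g=B(u)^*p$ shows that $w=(u,p,g)$ solves
$$
\dot u=B\phi_t,\qquad\dot p=-D_u(B\phi_t)^*p,\qquad\dot g=\big(DB[B\phi_t]\big)^*p-B^*D_u(B\phi_t)^*p,
$$
with $u_0=x$, $p_1=-\nabla\Phi(u_1)$ and $g_0=B(x)^*p_0$. Write this system as $\dot w=\mathcal V(t,w)$.

Let $\hat{\mathcal V}$ and $\hat w=(\hat u,\hat p,\hat g)$ be the field and the solution obtained with $\hat B$ and $\hat\Phi$. They require no further query, since $B(x)$ is known. Both systems are triangular: one solves for $u$, then for $p$, then for $g$. We apply Grönwall's inequality in this order throughout.

**Part 1.** The solutions satisfy $|\hat p|\le C$ and $\|\hat w^\theta-\hat w^\varphi\|\le C\operatorname{dist}(\theta,\varphi)$. If $\theta$ is within distance $h$ of the anchor, it follows that $|\hat u^\theta_t-U_j|\le Ch$ on the $j$-th cell, and $|\hat u^\theta_1-U_L|\le Ch$.

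Put $\mathcal E=\mathcal V-\hat{\mathcal V}$. Each of its terms contains a factor $B-\hat B$ or $D(B-\hat B)$. On the region $|u-U_j|\le Ch$, $|p|\le C$, estimate (11) therefore shows that:

- $\mathcal E=O(h^r)$, and its first component is $O(h^{r+1})$;
- $\mathcal E$ has Lipschitz constant $Ch^{r-1}$ in $u$ and $Ch^r$ in $p$.

Similarly, $\nabla(\Phi-\hat\Phi)$ is $O(h^r)$ within distance $Ch$ of $U_L$, with Lipschitz constant $Ch^{r-1}$. Hence
$$
\|u-\hat u\|\le Ch^{r+1},\qquad\|w-\hat w\|\le Ch^r. \tag{12}
$$

**Part 2.** Let $\mu$ be a finite vector measure on $[0,1]$ and let $b\in\mathbb R^n$. Define $\mathcal T^\theta(\mu,b)$ as the component $e^g$ of the solution $e=(e^u,e^p,e^g)$ of
$$
\dot e=D_w\hat{\mathcal V}(t,\hat w^\theta)\,e+\mu,\qquad e^u_0=0,\quad e^p_1=-\nabla^2\hat\Phi(\hat u^\theta_1)e^u_1-b,\quad e^g_0=B(x)^*e^p_0 .
$$
This system is again triangular, so $\|e\|\le C(\|\mu\|_{\rm TV}+|b|)$. For two controls within distance $d$, the coefficients differ by at most $Cd$ in $L^1$, and the terminal matrices differ by at most $Cd$. Thus
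$$
\|\mathcal T^\theta\|\le C,\qquad\|\mathcal T^\theta-\mathcal T^\varphi\|\le Cd. \tag{13}
$$
Define
$$
E^\theta_t=\mathcal E(t,\hat w^\theta_t),\qquad b^\theta=\nabla(\Phi-\hat\Phi)(\hat u^\theta_1),\qquad Z^\theta=\mathcal T^\theta(E^\theta_t\,dt,\,b^\theta).
$$
The true error $w-\hat w$ solves the same linear system with different data. By (12), those data differ from $(E^\theta,b^\theta)$ by at most
$$
C\big(\|w-\hat w\|^2+h^{r-1}\|u-\hat u\|+h^r\|p-\hat p\|\big)\le Ch^{2r}.
$$
This proves $\|g^\theta-\tilde g^\theta\|\le Ch^{2r}$. The Lipschitz bound for $\tilde g$ follows from that for $\hat g$ and from Part 3.

**Part 3.** Let $\delta_s$ be the Dirac mass at $s$, and put $z^\theta(s)=\mathcal T^\theta(E^\theta_s\delta_s,b^\theta)$. By linearity, $Z^\theta=\int_0^1z^\theta(s)\,ds$. Computing $z^\theta(s)$ takes two queries, at $\hat u^\theta_s$ and $\hat u^\theta_1$, and its norm is at most $Ch^r$. Drawing $s$ uniformly gives the first estimator.

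Let $\mathcal D=\{s:\theta_s\ne\varphi_s\}$. For $s\notin\mathcal D$, the Lipschitz bounds of Part 1 and (13) give $\|z^\theta(s)-z^\varphi(s)\|\le Ch^{r-1}d$. Draw $s$ uniformly in $\mathcal D$ and $s'$ uniformly in its complement, and form
$$
|\mathcal D|\,(z^\theta-z^\varphi)(s)+(1-|\mathcal D|)\,(z^\theta-z^\varphi)(s'),
$$
omitting any term of weight zero. This is an unbiased estimator of $Z^\theta-Z^\varphi$. It uses at most eight queries, and its norm is at most $C(dh^r+h^{r-1}d)\le Ch^{r-1}d$. ∎
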